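# Feature Clustering within $p^{\epsilon}$ of Optimal for Parallel Coordinate Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Parallel coordinate descent converges quickly when the features held by different processors interact weakly. We study how to find such an assignment while keeping the processors evenly loaded. Interaction is measured by the *coupling*, the spectral norm of the part of the Gram matrix lying outside the blocks. For every $\epsilon>0$, we give a polynomial-time algorithm that clusters the $p$ features of any design with coupling at most $p^{\epsilon}$ times the optimum, exceeding the load limit by a factor of at most $2+\epsilon$. We also show that every constant approximation factor is NP-hard. Both results apply to min-max $s$–$t$ cut and min-max correlation clustering on weighted graphs with $p$ vertices. There they improve the approximation factor from $O(\sqrt p)$ to $p^{\epsilon}$, and the hardness factor from $2$ to every constant.

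## 1 Introduction

The Lasso and sparse logistic regression are instances of the problem

$$\min_{w}\ \frac1n\sum_{i=1}^n \ell\big(y_i,(Xw)_i\big)+\lambda\|w\|_1, \tag{1}$$

with design matrix $X\in\mathbb R^{n\times p}$. When coordinate descent updates many weights at once, correlated features interfere with one another [Bradley et al., 2011].

Scherrer et al. [2012] proposed to reduce this interference by clustering the features into $B$ blocks. Their block-greedy method can update $P$ blocks at once if $(P-1)(\rho_{\rm block}-1)<B-1$. Here $\rho_{\rm block}$ is the largest spectral radius of a principal submatrix of $X^TX$ with one feature from each block. Their clustering heuristic has no guarantee, and in their experiments its uneven loads sometimes cancel its benefit. They pose load-balanced clustering as the next problem. The rates of later distributed methods also depend on the partition, but their analyses take it as given [Richtárik and Takáč, 2016; Ma et al., 2015].

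Existing tools do not settle the question. Choosing the best diagonal preconditioner is a convex problem [Jambulapati et al., 2023], but choosing blocks is not. Balanced graph partitioning controls the total cut weight, overall or per block [Krauthgamer et al., 2009; Bansal et al., 2011], whereas one badly placed feature can spoil a spectral norm.

The closest work minimizes the largest cut weight at a vertex [Puleo and Milenkovic, 2016]. For weighted graphs, Charikar et al. [2017] give an $O(\sqrt p)$ approximation and show that the natural linear and semidefinite relaxations have polynomial gaps. Kalhan et al. [2019] prove hardness for factors below $2$. These are the best bounds known to us.

Our first contribution is a $p^\epsilon$ approximation for load-balanced clustering in the spectral norm, with no assumption on the design. It extends to the contraction factor of block Jacobi iteration when the optimal factor is at most $p^{-\epsilon}$.

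Second, the same algorithm gives a $p^\epsilon$ approximation for min-max $s$–$t$ cut, multicut and correlation clustering.

Third, a simpler algorithm makes $\rho_{\rm block}$ polylogarithmic whenever some balanced clustering has bounded coupling.

Finally, we rule out every constant approximation factor unless P = NP.

We borrow several ideas. The algorithm either rounds a relaxation or strengthens it, as in Carr et al. [2000]. It uses commutator norms as Lipschitz constants [Connes, 1989], decision trees as weak learners [Kearns and Mansour, 1996], and random cosine features [Rahimi and Recht, 2007]. Its tight sets resemble the tangles of Robertson and Seymour [1991]. The new ingredients are Lemma 6 and the multilevel rounding built on it.

## 2 Block Coupling and Convergence

For a partition $\Pi$ of $\{1,\dots,p\}$, write $i\sim j$ if $i$ and $j$ share a block. For a matrix $H$, let $H_\Pi$ keep the entries with $i\sim j$ and set the others to zero. With $Q=X^TX$ and $\|\cdot\|$ the spectral norm, the *coupling* of $\Pi$ is

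$$\gamma(\Pi)=\|Q-Q_\Pi\|.$$

The following standard calculation shows what coupling controls.

**Proposition 1.** *Let $\gamma=\gamma(\Pi)$.*

*(a) If the features have unit norm, then $\rho_{\rm block}\le 1+\gamma$.*

*(b) Let $F(w)=\frac12\|Xw-y\|_2^2$, and let $w^\star$ minimize $f=F+\lambda\|\cdot\|_1$. Suppose that in each round every block $b$, in parallel, adds to $w_b$ a minimizer of*

$$\nabla_bF(w)^T\Delta+\tfrac12\|X_b\Delta\|_2^2+\tfrac\gamma2\|\Delta\|_2^2+\lambda\|w_b+\Delta\|_1 .$$

*Then after $k$ rounds, $f(w^k)-f(w^\star)\le\gamma\|w^0-w^\star\|_2^2/k$.*

*Proof.* If $M$ takes one feature from each block, then $M-I$ is a submatrix of $Q-Q_\Pi$. This gives (a).

For (b), put $S=Q_\Pi+\gamma I-Q$, so that $0\preceq S\preceq2\gamma I$. The iterate $w^{k+1}$ minimizes $f(w)+\frac12\|w-w^k\|_S^2$. Hence $f(w^k)$ is nonincreasing and $S(w^k-w^{k+1})\in\partial f(w^{k+1})$. Therefore

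$$f(w^{k+1})-f(w^\star)\le\tfrac12\|w^k-w^\star\|_S^2-\tfrac12\|w^{k+1}-w^\star\|_S^2 .$$

Summing over the rounds proves the claim. ∎

Thus $\gamma<1$ lets block-greedy update all blocks at once, and the bound on the number of rounds in (b) is proportional to $\gamma$.

Give feature $j$ a load $c_j\ge0$, such as its number of nonzeros. Call a partition *admissible* if it has at most $B$ blocks, each of load at most $m$. Assume that one exists, and let $\gamma^\star$ be the least coupling of an admissible partition.

**Theorem 2.** *Fix $\epsilon\in(0,1]$. There is a randomized polynomial-time algorithm that, with probability at least $2/3$, returns a partition $\Pi$ into at most $B$ blocks, each of load at most $(2+\epsilon)m$, with*

$$\gamma(\Pi)\le p^{\epsilon}\,\gamma^\star .$$

*With an extra factor $\exp(O(\log^{7/4}p))$ in the running time, $p^\epsilon$ can be replaced by $\exp(O(\log^{3/4}p))$.*

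For $Q\succ0$, the exact contraction factor of block Jacobi iteration is the *relative coupling* $\gamma_{\rm rel}(\Pi)=\|Q_\Pi^{-1/2}QQ_\Pi^{-1/2}-I\|$. The supplementary material proves the following variant.

**Theorem 3.** *The polynomial-time statement of Theorem 2 also holds for $\gamma_{\rm rel}$, provided that its optimal value is at most $p^{-\epsilon}$.*

## 3 Clustering Algorithm

We solve a more general problem. The input is a family $\mathcal H$ of at most $p$ symmetric $p\times p$ matrices and an entrywise nonnegative matrix $W$. Put $\gamma_{\mathcal H}(\Pi)=\max_{H\in\mathcal H}\|H-H_\Pi\|$. We are promised that some unknown partition $\Pi^\star$ satisfies

$$\gamma_{\mathcal H}(\Pi^\star)\le1,\qquad \sum_{j\sim i}W_{ij}\le1\quad\text{for all } i. \tag{2}$$

We assume that $p$ is large, since bounded $p$ can be handled by enumeration. As is customary, we treat semidefinite programs as solved exactly. Exponentially small errors affect only the constants.

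### 3.1 Scores and Tight Sets

For $\delta<1/2$, a set $T$ is *$\delta$-tight* if all but $\delta|T|$ of its elements lie in one block of $\Pi^\star$. That block is the *home* of $T$. Let $\mu_T$ be the uniform probability vector on $T$.

The algorithm accumulates facts about $\Pi^\star$. A *record* is a pair $(\mu,\delta)$, where the probability vector $\mu$ is known to give mass at least $1-\delta$ to one block of $\Pi^\star$. Records are never deleted.

For a score vector $z\in\mathbb R^p$, let $D_z=\operatorname{diag}(z)$ and $[H,D_z]=HD_z-D_zH$. Define the seminorm

$$L(z)=\max\Big\{\max_{H\in\mathcal H}\|[H,D_z]\|,\ \max_{\text{records }(\mu,\delta)}\sqrt{\operatorname{Var}_\mu(z)/\delta}\Big\}.$$

Each record term is also a commutator norm, for the matrix $\delta^{-1/2}vv^T$ with $v=\sqrt\mu$. Indeed, write $D_zv=(\mu^Tz)v+v'$. Then $v'\perp v$, and $[vv^T,D_z]=vv'^T-v'v^T$ has norm $\|v'\|_2=\sqrt{\operatorname{Var}_\mu (z)}$.

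**Lemma 4.**

*(a) The value of $\gamma_{\mathcal H}$ on a common refinement is at most the sum of its values on the refined partitions. Coarsening a partition at most doubles $\gamma_{\mathcal H}$.*

*(b) If $|z_j|\ge1$ for all $j$, then the partition by the sign of $z$ has $\gamma_{\mathcal H}\le L(z)/2$.*

*(c) If $h_0,h_1\in[-1,1]^p$ and $h=h_0\cos^2\phi+h_1\sin^2\phi$ entrywise, then*

$$L(h)\le\max\{L(h_0),L(h_1)\}+4L(\phi).$$

*Proof.* (a) The map $H\mapsto H_\Pi$ is an average of conjugations by diagonal sign matrices, so it does not increase the norm. For the common refinement, use $H-H_{\Pi\wedge\Pi'}=(H-H_\Pi)+(H-H_{\Pi'})_\Pi$. If $\Pi'$ coarsens $\Pi$ and $E=H-H_\Pi$, use $H-H_{\Pi'}=E-E_{\Pi'}$.

(b) We use the Sylvester equation, as in Davis and Kahan [1970]. Let $D_+\succeq I$ and $D_-\preceq-I$ be the two parts of $D_z$. The matrix $E=D_+H_{+-}-H_{+-}D_-$ has norm at most $L(z)$, and $H_{+-}=\int_0^\infty e^{-sD_+}Ee^{sD_-}\,ds$.

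(c) Put $C=\cos D_\phi$ and $S=\sin D_\phi$. The identity

$$[H,e^{iD_\phi}]=i\int_0^1e^{isD_\phi}[H,D_\phi]e^{i(1-s)D_\phi}\,ds$$

shows that $[H,C]$ and $[H,S]$ have norm at most $L(\phi)$. Expand the commutator of $H$ with $D_h=CD_{h_0}C+SD_{h_1}S$. Four of the terms have norm at most $L(\phi)$ each. The remainder is $C[H,D_{h_0}]C+S[H,D_{h_1}]S$. Its norm is at most $\max_iL(h_i)$, because $C^2+S^2=I$. ∎

Our relaxation $\mathcal K$ is the set of positive semidefinite, entrywise nonnegative matrices $K$ with unit diagonal such that

$$\sum_jW_{ij}K_{ij}\le1,\qquad \mathbb E_{g\sim N(0,K)}[H,D_g]^T[H,D_g]\preceq4I,\qquad 1-\mu^TK\mu\le2\delta$$

for all $i$, all $H\in\mathcal H$ and all records $(\mu,\delta)$. The left sides are affine in $K$.

The matrix $K^\star_{ij}=\mathbf 1\{i\sim j\text{ in }\Pi^\star\}$ always lies in $\mathcal K$. For the middle constraint, $K^\star$ is the covariance of a vector $\sigma$ of independent block signs, and $[H,D_\sigma]=[H-H_{\Pi^\star},D_\sigma]$ has norm at most $2$.

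Put $\kappa=10\sqrt{\ln p}$. Call $g$ *typical for $K$* if $\|[H,D_g]\|\le\kappa$ for all $H\in\mathcal H$, $\|g\|_\infty\le\kappa$, and $(g_i-g_j)^2\le\kappa^2(1-K_{ij})$ for all $i,j$.

**Lemma 5.** *If $K\in\mathcal K$, then $g\sim N(0,K)$ is typical with probability at least $1-p^{-9}$. A typical $g$ satisfies*

$$\operatorname{Var}_\mu(g)\le\tfrac{\kappa^2}{2}\,(1-\mu^TK\mu) \tag{3}$$

*for every probability vector $\mu$. In particular, $L(g)\le\kappa$ for the current records.*

*Proof.* Write $[H,D_g]=\sum_k\xi_kA_k$ with independent standard normals $\xi_k$. The $A_k$ are skew-symmetric, so $\sum A_kA_k^T=\sum A_k^TA_k\preceq4I$. For such a series, Tropp [2012, Theorem 1.5] gives $\Pr(\|\sum\xi_kA_k\|\ge\kappa)\le2pe^{-\kappa^2/8}$. Scalar Gaussian tails and a union bound complete the first claim. For (3), use $\operatorname{Var}_\mu(g)=\frac12\sum_{i,j}\mu_i\mu_j(g_i-g_j)^2$. ∎

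### 3.2 Separating Tight Sets

By Lemma 4(b), we want to push all scores out of $(-1,1)$ while keeping $L$ small. We will push tight sets as units. The next lemma shows that when this is impossible, we learn something about $\Pi^\star$.

**Lemma 6.** *There is $\Lambda=O(\log^2p)$ with the following property. Let $(T_a)$ be disjoint $\delta$-tight sets of size at least $s$. Write $\mu_a=\mu_{T_a}$, and suppose that each $(\mu_a,\delta)$ is recorded. Let $\sigma_a\in\{\pm1\}$ and $100\Lambda^2\delta\le\delta'\le1/10$. In expected time polynomial in $p$ and the number of records, we can find one of the following:*

- *(Separate) A vector $h\in[-1,1]^p$ with $L(h)\le\Lambda/\sqrt{\delta'}$ and $\sigma_a\mu_a^Th\ge1/2$ for all $a$.*
- *(Merge) Two of the sets that have the same home.*
- *(Grow) A $\delta'$-tight set $T\subseteq\bigcup_aT_a$ with $|T|\ge s/\delta'$.*

*Proof.* Put

$$n_0=\lceil\log_2(100p)\rceil+1,\quad n_1=\lceil16000\ln p\rceil,\quad \tau=\frac{\delta'}{80n_0},\quad\Lambda=4n_1\kappa\sqrt{80n_0}.$$

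Maximize $\min_a\sigma_a\mu_a^Th$ over $h\in[-1,1]^p$ with $L(h)\le\Lambda/\sqrt{\delta'}$. If the value is at least $1/2$, we have Separate. Otherwise, convex duality gives a distribution $\nu^0$ on the indices such that

$$\sum_a\nu^0_a\sigma_a\mu_a^Th<\tfrac12\quad\text{for every such }h. \tag{4}$$

Let $d_K(a,b)=(\mu_a-\mu_b)^TK(\mu_a-\mu_b)$. Call a distribution $\nu$ on the indices *stuck* if $\max_a\nu_a\le0.9$ and

$$\max_{K\in\mathcal K}\ \sum_{a,b}\nu_a\nu_b\min\{1,d_K(a,b)/\tau\}<0.01. \tag{5}$$

We first find a stuck distribution, and then extract Merge or Grow from it.

*Splitting a distribution.* Suppose that some $K\in\mathcal K$ makes the sum in (5) at least $0.01$. Let $\phi=g/\sqrt\tau+\omega\mathbf 1$, where $g\sim N(0,K)$ and $\omega$ is uniform on $[0,2\pi]$. Put $\pi_a=\cos^2(\mu_a^T\phi)$. Then

$$\mathbb E(\pi_a-\pi_b)^2=\tfrac14\big(1-e^{-2d_K(a,b)/\tau}\big)\ge\tfrac18\min\{1,d_K(a,b)/\tau\}.$$

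Hence $\mathbb E\operatorname{Var}_\nu(\pi)\ge1/1600$. This variance never exceeds $1/4$. So by Lemma 5, a constant expected number of trials yields $\phi$ with

$$\operatorname{Var}_\nu(\pi)\ge1/3200,\qquad L(\phi)\le\kappa/\sqrt\tau. \tag{6}$$

*Finding a stuck distribution.* Send a random index $a\sim\nu^0$ down a binary tree, defined as follows. At a node, let $\nu$ be the distribution of $a$ given that it arrives there.

- If some $\nu_b>0.9$, the node is a *pure* leaf with label $\sigma_b$.
- Otherwise, if $\nu$ is stuck or the depth is $n_1$, the node is a leaf with label $0$. Nodes of probability zero are also leaves with label $0$.
- Otherwise, choose $\phi$ as in (6), and send $a$ left with probability $\pi_a$.

By Pinsker's inequality, each split reveals at least $2\operatorname{Var}_\nu(\pi)\ge1/1600$ nats about $a$. The entropy of $a$ is at most $\ln p$, so the expected number of splits is at most $1600\ln p$. Thus depth $n_1$ is reached with probability at most $0.1$. Let $\alpha$ be the probability of ending at a stuck leaf. Then

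$$\mathbb E[\sigma_a\cdot\text{label}]\ge0.8\,(0.9-\alpha).$$

Now send a feature $j$ down the same tree, going left with probability $\cos^2\phi_j$. Let $h_j$ be its expected label. Lemma 4(c) gives $L(h)\le4n_1\kappa/\sqrt\tau=\Lambda/\sqrt{\delta'}$.

For $j$ uniform in $T_a$, the record $(\mu_a,\delta)$ gives, at every split,

$$\mathbb E_j|\cos^2\phi_j-\pi_a|\le\sqrt{\operatorname{Var}_{\mu_a}(\phi)}\le\kappa\sqrt{\delta/\tau}.$$

Summing along the path of $a$, we can couple the two walks so that they differ with probability at most $n_1\kappa\sqrt{\delta/\tau}\le1/40$. The left side of (4) is therefore at least $0.8(0.9-\alpha)-0.05$, which forces $\alpha>1/5$. So we find a stuck $\nu$ by sampling walks, generating only the nodes that they visit.

*Using a stuck distribution.* Write $\min\{1,x\}=\min_{\theta\in[0,1]}(1-\theta+\theta x)$ and apply the minimax theorem to (5). This gives computable numbers $\theta_{ab}\in[0,1]$ with

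$$\sum_{a,b}\nu_a\nu_b\big(1-\theta_{ab}+\theta_{ab}\,d_K(a,b)/\tau\big)\le0.01\quad\text{for all }K\in\mathcal K. \tag{7}$$

Let $J=\{a:\sum_b\nu_b\theta_{ab}\ge3/4\}$. By Markov's inequality, $\nu(J)\ge0.96$.

Apply (7) to $K^\star$. Sets with different homes have $d_{K^\star}\ge2(1-2\delta)^2\ge1$. So two independent draws from $\nu$ have different homes with probability at most $0.01$, and some block $Y$ of $\Pi^\star$ is home to mass at least $0.99$. Let $J_0$ consist of the indices in $J$ whose home is not $Y$. Each $a\in J_0$ contributes at least $0.74\,\nu_a/\tau$ to (7). Hence

$$\nu(J_0)\le\tau.$$

If two indices of $J$ each have mass greater than $\tau$, then both have home $Y$, and we have Merge.

Otherwise, the indices of $J$ with $\nu_a\le\tau$ have total mass at least $0.06$. Discard those with density $\nu_a/|T_a|<1/(100p)$. By disjointness, this loses mass at most $0.01$. Among the rest, some group $J'$ has densities in one interval $[x,2x]$ and mass $\nu(J')\ge1/(20n_0)$.

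Let $T=\bigcup_{a\in J'}T_a$. Since $|J'|\ge\nu(J')/\tau\ge1/\delta'$, we have $|T|\ge s/\delta'$. Also $|T|\ge\nu(J')/(2x)$, so the sets indexed by $J'\cap J_0$ have total size at most

$$\tau/x\le40n_0\tau|T|=\delta'|T|/2.$$

The other sets contain at most $\delta|T|$ features outside $Y$. Thus $T$ is $\delta'$-tight, and we have Grow. ∎

### 3.3 Multilevel Rounding

Grow multiplies the size by $1/\delta'$, while it worsens tightness only by the factor $\delta'/\delta$. We make the first factor much larger than the second, so that sizes exceed $p$ before much tightness is lost.

For an integer $r\ge2$, put

$$q=p^{1/r^2},\qquad u=r^2+1,\qquad \delta_k=q^{2k-4r},\qquad s_k=q^{2rk}\qquad(0\le k\le r).$$

We require $q\ge100\cdot14^{2u}u\Lambda^2$. For large $p$ this holds whenever $r\le c(\log p)^{1/4}$, where $c>0$ is an absolute constant.

There are $N=(r-1)u+1$ *stages*. In order, there are $u$ stages at each of the *levels* $r-1,\dots,1$, and then one stage at level $0$. Put $G_k=\Lambda\sqrt{u/\delta_{k+1}}$. If stage $t$ is the $i$th stage of level $k$, its budget is $b_t=14^iG_k$. Put $b_0=G_{r-1}$. Since $G_k=qG_{k+1}$, the requirement on $q$ gives, for a stage $t$ of level $k$,

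$$10b_{t-1}+4G_k\le b_t,\qquad 8\delta_kb_t^2\le1/q. \tag{8}$$

Stage $t$ computes scores $z^t$. Its *band* is $U_t=\{j:|z^t_j|<1\}$. While the stage is open, it keeps a list of sets. The list is divided into *classes*, each with one representative set. The stage *covers* the features in its listed sets.

A stage of positive level opens with an empty list. The last stage opens with all singletons of $U_{N-1}$, each in its own class. Whenever sets $T,T'$ lie in one class at level $k$, including $T=T'$, we record $(\frac12(\mu_T+\mu_{T'}),\delta_k)$.

For the representatives $T_a$ of stage $t$, let $\sigma_a$ be the sign of $\mu_a^Tz^{t-1}$, counting zero as positive. Let $\mathcal F_t$ be the convex set of vectors $z$ with

$$L(z)\le b_t,\qquad \sigma_a\mu_a^Tz\ge2\ \text{ for all }a,\qquad \operatorname{sign}(z^{t-1}_j)\,z_j\ge1\ \text{ for all }j\notin U_{t-1}.$$

> **Algorithm 1: Round($z^0$)**
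>
> Set $t\gets1$ and open stage $1$. Repeat the following.
>
> 1. If $L(z^{t-1})>2b_{t-1}$, close stage $t$ and set $t\gets t-1$. If now $t=0$, return *fail*.
> 2. Otherwise, let $k$ be the level of stage $t$. Apply Lemma 6 to its representatives, with $s=s_k$, $\delta=\delta_k$ and $\delta'=\delta_{k+1}/u$.
>    - *Separate.* Let $z^t$ be the point of $\mathcal F_t$ of least Euclidean norm. If $t=N$, return the partition by the sign of $z^N$. Otherwise set $t\gets t+1$ and open stage $t$.
>    - *Merge.* Unite the two classes, keeping one representative.
>    - *Grow.* Assign each feature of $T$ to the first stage of level $k+1$ that does not cover it. Let $t'$ be the stage assigned the most features. Add these features to its list as one set, in a new class. Close all stages after $t'$ and set $t\gets t'$.

The outer loop has a fixed parameter $\zeta\in(0,1/2]$.

> **Algorithm 2: Cluster**
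>
> 1. Let $K$ be the element of $\mathcal K$ of least Frobenius norm.
> 2. Draw a batch of $O(\zeta^{-1/2}\log p)$ vectors $g\sim N(0,K)$. Redraw until all are typical and every pair with $K_{ij}\le1-\zeta$ has $g_i\ge\sqrt\zeta$ and $g_j\le-\sqrt\zeta$ for some $g$ in the batch.
> 3. Run Round($g/\sqrt\zeta$) for each $g$. If a call fails, go back to step 1.
> 4. Return the common refinement of the partitions obtained.

## 4 Approximation Analysis

**Proposition 7.** *Let $\|z^0\|_\infty\le p$. Algorithm 1 makes only correct records and stops after $p^{O(r^3)}$ iterations. It either fails with $L(z^0)>2b_0$, or returns a partition with $\gamma_{\mathcal H}\le p^{2/r}$ that separates $\{j:z^0_j\ge1\}$ from $\{j:z^0_j\le-1\}$.*

*Proof.* We prove three invariants by induction on the iterations. For an open stage $t$ of level $k$:

1. The listed sets are disjoint $\delta_k$-tight subsets of $U_{t-1}$ of size at least $s_k$. Sets in one class have the same home.
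2. Unless stage $t$ is the first of its level, it covers only features covered by stage $t-1$.
3. When $z^t$ is computed, every listed set satisfies $|T\cap U_t|\le|T|/q$.

Invariant 1 implies that the records are correct and that Lemma 6 applies. Opening a stage and performing Merge preserve the invariants. Note that the lists and scores of earlier stages do not change while stage $t$ is open.

*Separate.* Given $h$ from Lemma 6, the vector $5z^{t-1}+4h$ lies in $\mathcal F_t$. Its seminorm is at most $10b_{t-1}+4G_k\le b_t$, and the other constraints follow from $\sigma_a\mu_a^Th\ge1/2$ and $\|h\|_\infty\le1$. So $z^t$ exists, and $U_t\subseteq U_{t-1}$. Also $\|z^t\|_2\le5\|z^{t-1}\|_2+4\sqrt p$. Since $5^N\le p$, all score vectors have norm $p^{O(1)}$.

For invariant 3, let $T$ belong to the class represented by $T_a$. Let $\bar z$ be the mean of $z^t$ under $\frac12(\mu_T+\mu_a)$. By the record and (8), the variance under this mixture is at most $1/(8q)$. So $(z^t_j-\bar z)^2$ has mean at most $1/(4q)$ on each of $T$ and $T_a$. Since $|\mu_a^Tz^t|\ge2$, it follows that $|\bar z|\ge3/2$. Every score in the band is then more than $1/2$ from $\bar z$, and Markov's inequality gives $|T\cap U_t|\le|T|/q$.

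*Grow.* The set $T$ from Lemma 6 is $(\delta_{k+1}/u)$-tight, and $|T|\ge us_k/\delta_{k+1}\ge us_{k+1}$. Since $s_r=p^2$, this cannot happen at level $r-1$. So the stages of level $k+1$ exist. The bands are nested, so $T$ lies in the band of each of them.

By the three invariants, the $i$th stage of level $k+1$ covers at most $p/q^i$ features of its own band. For $i=u$ this is less than $1$. Hence every feature of $T$ is assigned to some stage.

The set given to stage $t'$ contains at least $|T|/u$ features, so it is $\delta_{k+1}$-tight and has size at least $s_{k+1}$. It is disjoint from the list of $t'$, and it is covered by every earlier stage of that level. This preserves invariants 1 and 2.

*The output.* At the last stage, invariant 3 applied to singletons gives $U_N=\emptyset$. By Lemma 4(b) and (8), the output has

$$\gamma_{\mathcal H}\le b_N\le\delta_0^{-1/2}=p^{2/r}.$$

The last constraint of $\mathcal F_t$ preserves the signs outside $U_0$.

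*The number of iterations.* Consider stage $t$ from its opening to its closing. There are at most $p$ additions to its list and at most $p$ merges. Between these events, $\mathcal F_t$ can only shrink, and $z^t$ is recomputed only after a new record $(\mu,\delta)$ makes $L(z^t)>2b_t$.

Let $z$ and $z'$ be the old and new values of $z^t$ in such a recomputation. Since $L(z')\le b_t$,

$$\|z-z'\|_2^2\ge\operatorname{Var}_\mu(z-z')\ge\delta b_t^2\ge\delta_0\ge p^{-2}.$$

The point $z$ has least norm in a convex set containing $z'$, so $\|z'\|_2^2\ge\|z\|_2^2+\|z-z'\|_2^2$. The norms are polynomially bounded, so there are $p^{O(1)}$ recomputations.

Thus, each time it is opened, a stage executes $p^{O(1)}$ iterations and opens its successor $p^{O(1)}$ times. The total is $p^{O(N)}=p^{O(r^3)}$. ∎

**Theorem 8.** *Assume (2), fix $\zeta\in(0,1/2]$, and let $2\le r\le c(\log p)^{1/4}$. In expected time $p^{O(r^3)}$ times a polynomial in the input length, Algorithm 2 returns a partition $\Pi$ with*

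$$\gamma_{\mathcal H}(\Pi)=O(p^{2/r}\log p),\qquad\sum_{j\sim i}W_{ij}\le\frac1{1-\zeta}\quad\text{for all }i.$$

*Proof.* Suppose $K_{ij}\le1-\zeta$. The variables $(g_i+g_j)/2$ and $(g_i-g_j)/2$ are independent, with variances at most $1$ and at least $\zeta/2$ respectively. With probability $\Omega(\sqrt\zeta)$, the first has absolute value at most $\sqrt\zeta$ and the second is at least $2\sqrt\zeta$. By Lemma 5 and a union bound, step 2 accepts a batch with probability at least $1/2$.

Suppose a call in step 3 fails. For large $p$ we have $\kappa/\sqrt\zeta\le b_0$. So the failure is caused by a record $(\mu,\delta)$ with

$$\operatorname{Var}_\mu(g)>4b_0^2\zeta\delta\ge4\kappa^2\delta.$$

Inequality (3) holds for every $\mu$, including those chosen after seeing $g$. It gives $1-\mu^TK\mu>8\delta$. The next matrix $K'$ satisfies $1-\mu^TK'\mu\le2\delta$, so $\|K-K'\|_F\ge6\delta\ge p^{-2}$.

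As before, $\|K'\|_F^2\ge\|K\|_F^2+\|K-K'\|_F^2$. The set $\mathcal K$ always contains $K^\star$, and $\|K^\star\|_F\le p$. Hence there are at most $p^6$ failures.

When no call fails, Proposition 7 and Lemma 4(a) bound $\gamma_{\mathcal H}(\Pi)$. Moreover, $i\sim j$ implies $K_{ij}>1-\zeta$. Therefore $(1-\zeta)\sum_{j\sim i}W_{ij}\le\sum_jW_{ij}K_{ij}\le1$. ∎

*Proof of Theorem 2.* We first divide the features into pieces. If $\gamma^\star=0$, the connected components of the nonzero pattern of $Q$ serve as pieces.

Otherwise, $\gamma^\star$ lies between the least nonzero $|Q_{ij}|$ and $p\max|Q_{ij}|$. Trying powers of two, with a time limit on each run, we may assume that we know $\theta\in[\gamma^\star,2\gamma^\star]$. Apply Theorem 8 with

$$\mathcal H=\{Q/\theta\},\qquad W_{ij}=c_j/m,\qquad\zeta=\epsilon/2,\qquad r=\lceil4/\epsilon\rceil.$$

The resulting pieces have load at most $(1+\epsilon)m$.

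Place the pieces one at a time into the lightest of $B$ blocks. The total load is at most $Bm$, so every block ends with load at most $(2+\epsilon)m$. By Lemma 4(a), the coupling is $O(p^{\epsilon/2}\log p)\,\gamma^\star$, which is at most $p^\epsilon\gamma^\star$ for large $p$. Loads and coupling are computable, so we keep the best valid output over all runs. For the last claim, take $r=\lfloor c(\log p)^{1/4}\rfloor$. ∎

In *min-max correlation clustering*, a graph has nonnegative weights $w^+_{ij}$ and $w^-_{ij}$. The goal is a partition minimizing

$$\max_i\Big(\sum_{j\not\sim i}w^+_{ij}+\sum_{j\sim i}w^-_{ij}\Big).$$

In *min-max multicut*, $w^-=0$ and given pairs must be separated. *Min-max $s$–$t$ cut* is the case of one pair.

**Corollary 9.** *For every $\epsilon>0$, these three problems have randomized polynomial-time $p^\epsilon$ approximations on weighted graphs with $p$ vertices.*

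*Proof.* A zero optimum is detected from the connected components of $w^+$. Otherwise, guess a scaling under which the optimum lies in $[1/2,1]$.

For each vertex $i$, let $H_i$ have entries $\sqrt{w^+_{ij}}$ at positions $(i,j)$ and $(j,i)$, and zeros elsewhere. Then $\|H_i-(H_i)_\Pi\|^2=\sum_{j\not\sim i}w^+_{ij}$. Take $W=w^-$, or put $W_{ij}=3$ on the pairs to be separated. Theorem 8 with $\zeta=1/2$ gives a feasible partition of cost $O(p^{4/r}\log^2p)$. ∎

If we only need to bound $\rho_{\rm block}$, and can accept an additive logarithm, then Algorithm 1 is unnecessary.

**Proposition 10.** *For unit-norm features, one can find in randomized polynomial time a partition into at most $B$ blocks of load at most $3m$ with*

$$\rho_{\rm block}=O(\log p+\gamma^\star\log^{7/2}p).$$

*Proof.* Handle $\gamma^\star=0$ and choose $\theta,\mathcal H,W$ as in the proof of Theorem 2. Take any $K\in\mathcal K$. Draw $d$ batches of $d$ samples from $N(0,K)$, where $d$ is a large multiple of $\log p$.

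Call feature $j$ *clear* in a batch if $|g_j|\ge1/(2d)$ for all samples in it. This has probability at least $1/2$. A pair with $K_{ij}\le1/2$ receives opposite signs from a sample with probability at least $1/3$. So with high probability all samples are typical, every feature is clear in some batch, and every batch separates every such pair.

Group the features by the first batch in which they are clear. Split each group into pieces by the sign patterns in its batch. The pieces have load at most $2m$, and we pack them into blocks as before.

Apply Lemma 4(a,b) to the submatrix of one group, with scores $2dg$. The coupling among its pieces is at most $d^2\kappa\theta$. Now let $M$ take one feature from each block. Its principal submatrix on one group has norm at most $1+d^2\kappa\theta$. Since $M\succeq0$, its norm is at most the sum of these $d$ norms. ∎

For bounded $\gamma^\star$, the condition of Scherrer et al. then permits $P=\Omega(B/\log^{7/2}p)$ simultaneous updates.

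## 5 Hardness of Feature Clustering

**Theorem 11.** *Fix $C\ge2$ and $B\ge2$. Given unit-norm features and $\theta>0$, it is NP-hard to distinguish the following cases:*

- *Some partition into $B$ blocks of equal size has $\gamma\le\theta$.*
- *Every partition whose blocks have at most $0.9p$ features has $\gamma\ge C\theta$.*

*The three problems of Corollary 9 are also NP-hard to approximate within any constant.*

*Proof.* Let $d=\lceil C^2\rceil$. Consider Boolean variables, some fixed to $0$ or $1$, and constraints that each consist of a center and $d$ leaves. We first show that it is NP-hard to distinguish these cases:

- (Yes) Some assignment makes at most one leaf differ from the center in every constraint.
- (No) Every assignment makes all $d$ leaves differ from the center in some constraint.

A finite promise constraint problem is NP-hard if its polymorphisms are all nonconstant and depend on a bounded number of coordinates [Austrin et al., 2017; Barto et al., 2021, Section 5]. Here a polymorphism is a Boolean function that, applied coordinatewise to tuples satisfying a strong (Yes) constraint, produces a tuple satisfying its weak version.

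The fixed variables force polymorphisms to be nonconstant. Take any input as the center and $d$ of its Hamming neighbors as the leaves. Each coordinate satisfies the strong constraint, so the function cannot change on all $d$ neighbors. Its sensitivity is thus less than $d$. By Simon [1983], it depends on at most $d\,4^d$ coordinates. This proves the claim.

Now build a graph. A *heavy* edge has weight $d$. Create $B$ *terminals*, each a path of heavy edges. For every pair of terminals $a<b$, add a copy of the instance as follows.

- Create a vertex for each variable. Join variables fixed to $1$ to terminal $a$, and variables fixed to $0$ to terminal $b$, by heavy edges.
- For each constraint, create a new star with $d$ edges of weight $1$. Join each vertex of the star to its variable by a heavy edge.

If the copies have $v$ vertices in total, add $(B-1)v$ isolated vertices and give each terminal $20v$ vertices. Let $A$ be the weighted adjacency matrix.

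In the Yes case, give each terminal its own block. Split each copy between its two blocks according to the assignment, and use the isolated vertices to equalize sizes. The cut edges form a matching of unit weights, so $\|A-A_\Pi\|\le1$.

In the No case, take a partition with blocks of size at most $0.9p$. If it cuts a heavy edge, then $\|A-A_\Pi\|\ge d$. Otherwise, since the terminals hold $20/21$ of the vertices, two terminals $a<b$ lie in different blocks. Membership in the block of $a$ defines an assignment for their copy. Some star then has all $d$ edges cut, so $\|A-A_\Pi\|\ge\sqrt d\ge C$.

To obtain a design, create one sample for each unit of edge weight, with ones at the two endpoints. Add samples with a single one until all squared column norms equal a common square $\Delta^2$. Dividing by $\Delta$ gives $Q=I+A/\Delta^2$, and we take $\theta=\Delta^{-2}$.

For $B=2$, choose $s$ and $t$ in the two terminals. The min-max $s$–$t$ cut has value at most $1$ in the Yes case and at least $d$ in the No case. It is a special case of the other two problems. ∎

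## 6 Conclusion

Load-balanced feature clustering can be approximated in the spectral norm within $p^\epsilon$ in polynomial time, and within $p^{o(1)}$ in quasi-polynomial time. It cannot be approximated within a constant unless P = NP.

Two limitations remain. The running time of Algorithm 2 is a polynomial of very high degree, so it is not a practical method. Also, our guarantees compare with the best coupling, which can be much larger than the best value of $\rho_{\rm block}-1$. We leave open the approximability of $\rho_{\rm block}$ itself, and whether Theorem 2 holds with a polylogarithmic factor.

# Supplementary Material

## A Analysis for Relative Coupling

We prove Theorem 3. A zero optimum is handled as before. Otherwise, separating $i$ from $j$ forces $\gamma_{\rm rel}\ge|Q_{ij}|/\sqrt{Q_{ii}Q_{jj}}$. So polynomially many guesses include a value $\theta\le2p^{-\epsilon}$ between the optimum and twice the optimum.

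Put $R_z=Q^{1/2}D_zQ^{-1/2}$. In the definitions of $L$, $\mathcal K$ and typicality, replace the commutators with $H\in\mathcal H$ by the skew-symmetric matrix

$$\frac{R_z-R_z^T}{2\theta}=\frac{Q^{-1/2}[Q,D_z]Q^{-1/2}}{2\theta}.$$

A block sign matrix $D_\sigma$ commutes with $Q_{\Pi^\star}$, and $Q_{\Pi^\star}\preceq Q/(1-\theta)$. So for $z=\sigma$ this matrix has norm at most $1/(1-\theta)\le2$. Hence $K^\star\in\mathcal K$, and Lemma 5 is unchanged. It remains to replace the three uses of Lemma 4. Take $r=\lceil4/\epsilon\rceil$, so that $\theta p^{2/r}\log p\to0$.

*Decision trees.* Let $x=2\theta\kappa/\sqrt\tau$. This bounds $\|R_\phi-R_\phi^T\|$ at every split, and $n_1x\le1$. Differentiating $\|e^{isR_\phi}v\|_2^2$ in $s$ gives $\|e^{isR_\phi}\|\le e^{|s|x/2}$.

Put $C=\cos R_\phi$ and $S=\sin R_\phi$. By the parallelogram law, $C^TC+S^TS$ and $CC^T+SS^T$ have norm at most $e^x$. By the integral formula for $e^{iR_\phi}-e^{iR_\phi^T}$, the matrices $C-C^T$ and $S-S^T$ have norm at most $xe^{x/2}$. Since $R_h=CR_{h_0}C+SR_{h_1}S$, we obtain

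$$\|R_h\|\le e^x\max_i\|R_{h_i}\|,$$

$$\|R_h-R_h^T\|\le e^x\max_i\|R_{h_i}-R_{h_i}^T\|+4xe^x\max_i\|R_{h_i}\|.$$

Induction from the leaves gives $\|R_h-R_h^T\|\le4n_1xe^{n_1x}\le12n_1x$. Thus Lemma 6 holds with $\Lambda$ tripled.

*Taking signs.* Let $|z_j|\ge1$ for all $j$, and let $\eta=\|R_z-R_z^T\|\le2\theta p^{2/r}$. Let $V_+$ and $V_-$ be orthonormal bases for the images under $Q^{1/2}$ of the positive and negative coordinate subspaces. The sign partition has $\gamma_{\rm rel}=\|Z\|$, where $Z=V_+^TV_-$.

We have $R_zV_\pm=V_\pm R_\pm$, where $\pm R_\pm$ has real eigenvalues at least $1$ and $\|R_\pm-R_\pm^T\|\le\eta$. In a Schur basis, the off-diagonal part of $R_\pm$ is the strictly upper triangular part of $R_\pm-R_\pm^T$. Recursive halving bounds its norm by $\eta\lceil\log_2p\rceil\le1/2$. So the symmetric part of $\pm R_\pm$ is at least $I/2$.

The matrix $E=R_+^TZ-ZR_-=V_+^T(R_z^T-R_z)V_-$ has norm at most $\eta$. Therefore

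$$\|Z\|=\Big\|\int_0^\infty e^{-sR_+^T}Ee^{sR_-}\,ds\Big\|\le\eta.$$

*Refining and coarsening.* The bound $\gamma_{\rm rel}(\Pi)\le\eta$ means that $(1-\eta)Q_\Pi\preceq Q\preceq(1+\eta)Q_\Pi$. Taking block-diagonal parts preserves the semidefinite order. So the common refinement of $O(\log p)$ partitions, each with relative coupling at most $2\theta p^{2/r}$, has relative coupling $\eta'=O(\theta p^{2/r}\log p)$. Any coarsening of it has relative coupling at most $2\eta'/(1-\eta')$.

The proofs of Proposition 7, Theorem 8 and Theorem 2 now apply with these replacements. ∎
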